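\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\St}{\mathtt{S}}
\newcommand{\It}{\mathtt{I}}
\newcommand{\mus}{\mu_{\St}}
\newcommand{\mui}{\mu_{\It}}
\newcommand{\mumax}{\mu_{\St}^{\max}}
\newcommand{\betap}{\beta_{\mathtt{P}}}
\newcommand{\betau}{\beta_{\mathtt{U}}}
\newcommand{\cp}{C_{\mathtt{P}}}
\newcommand{\cu}{C_{\mathtt{U}}}
\newcommand{\Pb}{\mathbb{P}}

\title{\LARGE \bf A Short Derivation of the Optimal Static Signal
for SIS Epidemics with Costly Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a susceptible-infected-susceptible (SIS) epidemic in which
agents choose whether to protect themselves after observing a noisy
signal of their own health. Maitra, Hota and Par\'e identified the
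static signal with the lowest equilibrium infection level, assuming
that infected agents are told the truth and prefer protection, that
the disease is endemic, and that protection is sufficiently costly.
We first give a short proof of their theorem, based on one inequality
that limits how many susceptible agents can be persuaded to protect.
The proof needs neither derivatives nor the earlier classification of
equilibria. We then drop the truthfulness assumption, keep the others,
and show by the same argument that their signal is optimal among all
static schemes with finitely many messages.
\end{abstract}

\section{Introduction}

An authority that cannot enforce protective behavior during an
epidemic may still influence it through information. When infections
are asymptomatic, a risk alert can induce even a healthy person to take
precautions, which slows transmission. However, alerts that are issued
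too freely are ignored, by the infected as well as by the healthy.
Bayesian persuasion \cite{KG} provides a natural language for this
trade-off.

Several works have applied this framework to epidemics. Pathak and
Kulkarni \cite{PK} study signals about disease severity on networks.
Hota, Satapathi and Maitra \cite{HSM} introduce signals about
individual infection status in the SIS model, and classify the
stationary Nash equilibria (SNE) into five types. Building on this
classification, Maitra, Hota and Par\'e \cite[Theorem 2]{MHP} prove
that, under Assumptions \ref{as:main} and \ref{as:cost} below, a
threshold signal $\mumax$ minimizes the infected proportion at the SNE.
They differentiate implicitly along the branch of mixed equilibria,
solve for the derivative and determine its sign. They then examine the
other branches and check continuity at $\mumax$. A later work
\cite{DT} uses action recommendations in a discrete-time SIS model,
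with the different objective of minimizing infection at the next time
step.\footnote{Our description of \cite{DT} is based on its abstract.}

In this paper, we prove \cite[Theorem 2]{MHP}, under the same
assumptions, by comparing an arbitrary SNE directly with the one
induced by $\mumax$. We use the standard \emph{obedience} condition of
information design \cite{KG,BM}: agents who protect must find it
worthwhile to do so. The optimal signal has the same form as in the
prosecutor--judge example of \cite{KG}. That example does not settle
the present problem, because here both the prior and the payoffs depend
on what the agents do. In particular, leaving some infected agents
unprotected makes susceptible agents easier to persuade. Our main step
is to remove this effect with the elementary inequality
\eqref{eq:key}. The argument also applies when infected agents may be
misinformed. Under the remaining assumptions, it shows that telling
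them the truth is optimal, which was observed numerically and left open
in \cite[Section V-D]{MHP}. No result from the literature is used
without proof.

\section{SIS Epidemic with Signaling}
\label{sec:model}

We recall the model of \cite{HSM,MHP}. A proportion $y$ of a large
population is infected ($\It$) and the rest is susceptible ($\St$). An
agent observes $y$ and a signal $x\in\{\bar\St,\bar\It\}$, but not its
own state. The sender commits to the probabilities
\[
\mus:=\Pb[\bar\St\mid\St],\qquad \mui:=\Pb[\bar\It\mid\It],
\]
and Bayes' rule gives the posterior
\[
\pi^+[\It\mid x]
=\frac{y\,\Pb[x\mid\It]}{y\,\Pb[x\mid\It]+(1-y)\Pb[x\mid\St]}
=1-\pi^+[\St\mid x].
\]

Let $z_x\in[0,1]$ be the unprotected proportion among the recipients
of $x$. The \emph{protected} proportions among susceptible and among
infected agents are, respectively,
\begin{equation}\label{eq:pr}
\begin{aligned}
p&:=\textstyle\sum_x\Pb[x\mid\St](1-z_x),\\
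r&:=\textstyle\sum_x\Pb[x\mid\It](1-z_x).
\end{aligned}
\end{equation}
Protection multiplies the risk of a susceptible agent by
$\alpha\in(0,1)$. It lowers the transmission rate of an infected agent
from $\betau$ to $\betap$, where $0<\betap<\betau$. With recovery rate
$\gamma>0$ and $\beta(r):=r\betap+(1-r)\betau$, the epidemic follows
\[
\dot y=\big[(1-y)(1-(1-\alpha)p)\beta(r)-\gamma\big]y,
\]
and its endemic equilibrium is
\begin{equation}\label{eq:Y}
Y(p,r):=1-\frac{\gamma}{(1-(1-\alpha)p)\,\beta(r)}.
\end{equation}

Protection costs $\cp>0$, an unprotected infected agent pays $\cu$, and
becoming infected causes a loss $L>0$. The net gain from protection for
an infected agent, and its net cost for a susceptible agent, are
\[
D:=\cu-\cp,\qquad c(r,y):=\cp-(1-\alpha)L\beta(r)y.
\]
A recipient of $x$ therefore expects to gain
\begin{equation}\label{eq:dU}
\Delta U[x]=\pi^+[\It\mid x]\,D-\pi^+[\St\mid x]\,c(r,y)
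\end{equation}
by protecting. A tuple $(y,z_{\bar\St},z_{\bar\It})$ is an SNE if
$y=Y(p,r)$ and, for each signal $x$,
\begin{equation}\label{eq:sne}
\begin{aligned}
z_x<1&\implies\Delta U[x]\ge0,\\
z_x>0&\implies\Delta U[x]\le0.
\end{aligned}
\end{equation}
The first assumption of \cite{MHP} is the following.

\begin{assumption}\label{as:main}
We have $\mui=1$, $\cp<\cu$ and $\gamma<\alpha\betap$.
\end{assumption}

Thus $D>0$, and $Y$ maps $[0,1]^2$ into $(0,\bar y]$, where
$\bar y:=1-\gamma/\betau$. Note that $Y$ is \emph{strictly decreasing in
each argument}. Since $\mui=1$, we have $\pi^+[\St\mid\bar\St]=1$. As in
\cite{MHP}, this value is also used when $\mus=0$, in which case
$\bar\St$ is never sent.

Finally, we recall the threshold signal. For $z,\mus\in[0,1]$, let
\begin{equation}\label{eq:g}
\begin{gathered}
g(z,\mus):=Dy-(1-\mus)(1-y)\,c(1-z,y),\\
\text{where } y=Y\big((1-\mus)(1-z),\,1-z\big).
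\end{gathered}
\end{equation}
This is the function $g$ of \cite{HSM,MHP}. If $g(0,0)\ge0$, set
$\mumax:=0$. Otherwise, let $\mumax$ be the zero of $g(0,\cdot)$ in
$(0,1)$.

\section{Optimal Static Signal}
\label{sec:static}

The sender chooses $\mus\in[0,1]$ so as to minimize $y$ at the SNE. We
work under the second assumption of \cite{MHP}.

\begin{assumption}\label{as:cost}
We have $\cp>(1-\alpha)L(\betau-\gamma)$.
\end{assumption}

Let $r\in[0,1]$ and $y\in(0,\bar y]$. Then
$\beta(r)y\le\betau-\gamma$, so Assumption \ref{as:cost} gives
$c(r,y)>0$. Since $c$ is affine in $r$, it follows that
\begin{equation}\label{eq:key}
c(r,y)=r\,c(1,y)+(1-r)\,c(0,y)\ \ge\ r\,c(1,y).
\end{equation}

We first check that the sender's problem is well posed. This part
follows observations made in \cite{HSM}.

\begin{lemma}\label{lem:sne}
Under Assumptions \ref{as:main} and \ref{as:cost}, each
$\mus\in[0,1]$ induces exactly one SNE. There, $z_{\bar\St}=1$ and
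$\Delta U[\bar\It]$ has the sign of $g(z_{\bar\It},\mus)$. The threshold
$\mumax$ is well defined, and its SNE has $z_{\bar\It}=0$.
\end{lemma}

\begin{proof}
Since $\Delta U[\bar\St]=-c(r,y)<0$, condition \eqref{eq:sne} for
$\bar\St$ says exactly that $z_{\bar\St}=1$. Writing $z=z_{\bar\It}$, we
then have
\begin{equation}\label{eq:reduced}
r=1-z,\qquad p=(1-\mus)\,r,
\end{equation}
and $\Delta U[\bar\It]=g(z,\mus)/\big(y+(1-\mus)(1-y)\big)$.

In \eqref{eq:g}, raising $z$, or raising $\mus$ when $z=0$, strictly
raises $y$. It raises none of the nonnegative factors $1-\mus$, $1-y$
and $c(1-z,y)$. Hence the continuous functions $g(\cdot,\mus)$ and
$g(0,\cdot)$ are strictly increasing. Condition \eqref{eq:sne} for
$\bar\It$ therefore has exactly one solution: $z=0$ if
$g(0,\mus)\ge0$, $z=1$ if $g(1,\mus)\le0$, and the zero of
$g(\cdot,\mus)$ otherwise. As $g(0,1)>0$, the threshold $\mumax$ is well
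defined, and $g(0,\mumax)\ge0$ gives $z=0$ there.
\end{proof}

We now prove \cite[Theorem 2]{MHP}, including uniqueness of the
minimizer. By Lemma \ref{lem:sne}, the SNE induced by $\mumax$ has
$(p,r,y)=(p^\star,1,y^\star)$, where
\[
p^\star:=1-\mumax,\qquad y^\star:=Y(p^\star,1).
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:main} and \ref{as:cost}, $\mumax$ is the
unique $\mus\in[0,1]$ that minimizes the infected proportion at the SNE.
\end{theorem}

\begin{proof}
Define
\[
\phi(y):=\frac{Dy}{(1-y)\,c(1,y)},\qquad y\in(0,\bar y].
\]
Both factors in the denominator are positive and decreasing, so $\phi$
is positive and increasing. The quantity $g(0,\mumax)$ has the sign of
$\phi(y^\star)-p^\star$. By the definition of $\mumax$, it is
nonnegative, and it vanishes if $p^\star<1$. Hence
$p^\star=\min\{1,\phi(y^\star)\}$.

We claim that every SNE satisfies
\begin{equation}\label{eq:bound}
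p\le\phi(y).
\end{equation}
If $z_{\bar\It}=1$, then $p=0$. Otherwise $g(z_{\bar\It},\mus)\ge0$, and
\eqref{eq:key} and \eqref{eq:reduced} give
\[
Dy\ \ge\ (1-\mus)(1-y)\,c(r,y)\ \ge\ p\,(1-y)\,c(1,y),
\]
which is \eqref{eq:bound}.

Now consider any SNE with $y\le y^\star$. By \eqref{eq:bound},
\begin{equation}\label{eq:compare}
p\le\min\{1,\phi(y)\}\le\min\{1,\phi(y^\star)\}=p^\star.
\end{equation}
So $p\le p^\star$ and $r\le1$, while $Y(p,r)\le Y(p^\star,1)$. As $Y$ is
strictly decreasing in each argument, $(p,r)=(p^\star,1)$. Then
\eqref{eq:reduced} gives $\mus=\mumax$. Every other signal thus leads
to $y>y^\star$.
\end{proof}

In words, an infection level below $y^\star$ would require more than a
proportion $p^\star$ of the susceptible agents to protect. But at a
lower infection level, \eqref{eq:bound} allows at most $p^\star$ of them
to be persuaded.

\begin{remark}
The proof in \cite{MHP} rests on \cite[Lemma 1]{MHP}, which says that
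$y$ is strictly decreasing in $\mus$ on the range where
$0<z_{\bar\It}<1$. We did not need this fact, but it too follows
without derivatives. On that range $g=0$, that is,
\[
\frac{Dy}{1-y}=(1-\mus)\,c(r,y)=p\,\frac{c(r,y)}{r}.
\]
Let $\mus<\mus'$ lie in the range, with outcomes $(p,r,y)$ and
$(p',r',y')$, and suppose $y'\ge y$. Since $c$ increases in $r$ and
decreases in $y$, the first equality forces $r'>r$. Then
$Y(p',r')\ge Y(p,r)$ forces $p'<p$. But
$c(r,y)/r=c(1,y)+(1/r-1)\,c(0,y)$ is positive and decreasing in both
variables, so the last expression gives $y'<y$, a contradiction.
\end{remark}

\section{Optimality among General Signals}
\label{sec:general}

We now let the sender use any finite set of signals, with arbitrary
distributions $\Pb[\,\cdot\mid\St]$ and $\Pb[\,\cdot\mid\It]$. Signals
that are never sent are discarded, and an SNE is defined by
\eqref{eq:pr}--\eqref{eq:sne} as before. The numbers $\mumax$, $p^\star$
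and $y^\star$ depend only on the model parameters and keep their values.

\begin{theorem}\label{thm:general}
Let $\cp<\cu$ and $\gamma<\alpha\betap$, and let Assumption
\ref{as:cost} hold. Then every SNE of every static scheme with finitely
many signals has $y\ge y^\star$. Hence $(\mus,\mui)=(\mumax,1)$ is
optimal among these schemes. If $\mumax>0$, it is the only scheme with
two signals that attains $y^\star$, up to exchanging the names of the
signals.
\end{theorem}

\begin{proof}
By \eqref{eq:sne}, $(1-z_x)\Delta U[x]\ge0$ for every $x$. Multiplying
by the probability of $x$ and summing over $x$, we obtain the obedience
inequality
\[
rDy\ \ge\ p\,(1-y)\,c(r,y).
\]
If $r=0$, this forces $p=0$. If $r>0$, we apply \eqref{eq:key} and
cancel $r$. In both cases \eqref{eq:bound} holds. As in the proof of
Theorem \ref{thm:main}, $y\le y^\star$ then implies \eqref{eq:compare},
hence $(p,r)=(p^\star,1)$ and $y=y^\star$. This proves the lower bound,
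which $(\mumax,1)$ attains by Lemma \ref{lem:sne}.

Suppose that $y=y^\star$, so that $(p,r)=(p^\star,1)$. Since $r=1$, every
signal with $\Pb[x\mid\It]>0$ has $z_x=0$. Every other signal has
$\Delta U[x]=-c(1,y)<0$, and so $z_x=1$. Therefore
\[
\sum_{x:\ \Pb[x\mid\It]=0}\Pb[x\mid\St]=1-p^\star=\mumax.
\]
If $\mumax>0$ and there are two signals, the sum has exactly one term.
Naming that signal $\bar\St$ gives $(\mus,\mui)=(\mumax,1)$.
\end{proof}

The uniqueness claim needs $\mumax>0$. If $\mumax=0$, then
$g(0,0)\ge0$, and protection by all agents is an SNE of every
uninformative scheme.

\section{Numerical Example}

When $\mumax>0$, eliminating $p^\star$ from $p^\star=\phi(y^\star)$ and
$y^\star=Y(p^\star,1)$ shows that $y^\star$ solves the quadratic equation
\[
\Big(1-\frac{\gamma}{\betap}-y\Big)\,c(1,y)=(1-\alpha)Dy.
\]
Take the parameters of the first example in \cite[Section V-A]{MHP}:
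$\alpha=0.45$, $\gamma=0.2$, $L=80$, $\betap=0.5$, $\betau=0.65$,
$\cp=25$ and $\cu=32$. They satisfy the hypotheses of Theorem
\ref{thm:general}, and $g(0,0)<0$. The equation becomes
$22y^2-42.05y+15=0$, whose only root in $(0,1)$ is
$y^\star\approx0.4745$. Hence $\mumax=1-\phi(y^\star)\approx0.566$, in
agreement with the value reported there.

\section{Conclusions}

We obtained the optimal static signal of \cite{MHP}, under the
assumptions of that paper, from a single bound on the proportion of
susceptible agents who protect at equilibrium. The bound does not
require infected agents to be told the truth, and so it also gives
optimality among all static schemes with finitely many signals. It does
rely on Assumption \ref{as:cost}, and the second example in
\cite[Section V-A]{MHP} indicates that $\mumax$ need not be optimal
without it. Cheaper protection and time-varying signals are not treated
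here.

\end{document}
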